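\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}

\title[On sufficiency of sensitivity relations]{On Sufficiency of Sensitivity Relations\\ for Infinite Horizon Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when the normal form of the Pontryagin Maximum Principle, together with sensitivity relations, characterizes the controls that are optimal in view of a given value function. The data are continuous, and are locally Lipschitz continuous and differentiable in the state. D.~Khlopin stated such a characterization for Lipschitz continuous value functions and the limiting superdifferential. We show that both of its implications can fail. Using the asymptotic gradient instead, we prove a characterization for every value function that is continuous along the tested motion and calm from below at the initial point.

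We then consider locally Lipschitz continuous value functions of problems with a compact control set or a coercive running cost. For these, we find a condition on the Hamiltonian under which the relation with the limiting superdifferential, and even with Clarke's gradient, is sufficient. It holds whenever the maximized Hamiltonian is differentiable or strictly convex in the co-state, and it is exact for systems whose data depend on the control alone.
\end{abstract}

\maketitle

\section{Introduction}

Sensitivity relations identify the co-state arc of the Pontryagin Maximum Principle (PMP) with a generalized gradient of the value function. For finite horizon and a differentiable terminal cost, they hold with the Fr\'echet superdifferential and turn the PMP into a necessary and sufficient condition; see \cite{cf91,subbotina,zhou}. For merely Lipschitz continuous value functions, necessary conditions with Clarke's gradient were obtained in \cite{cv,vinter,bfv}.

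On the infinite horizon, the PMP may be abnormal \cite{halkin}, and smooth data do not make the value function superdifferentiable. Necessary conditions with sensitivity relations were proved in \cite{ye,sagara,cf18,bcf,fs}. In particular, Cannarsa and Frankowska \cite{cf18} obtain the normal PMP with Clarke's gradients for a locally Lipschitz continuous value function, and with Fr\'echet subgradients, at a dense set of initial points, for a lower semicontinuous one. The sufficient conditions in \cite{sagara,fs} are of convex type.

The closest work is that of Khlopin \cite{kh}. He defines optimality in view of an arbitrary function $\V$ satisfying the Dynamic Programming Principle (DPP); this covers many infinite-horizon criteria at once. Theorems~3.1 and~3.2 of \cite{kh} state that, for locally Lipschitz continuous $\V$, such optimality is equivalent to the normal PMP with sensitivity relations for the limiting superdifferential. In this generality, neither implication holds (see Examples~\ref{exnec} and~\ref{exsuf}). This leaves two questions: which relation does characterize optimality, and for which systems are the limiting relations sufficient?

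To the first question, we answer that the asymptotic gradient does (Theorem~\ref{main}). Lipschitz continuity is not needed. The function $\V$ may take infinite values and has to satisfy only one of the two inequalities in DPP. We assume that $\V(0,\cdot)$ is calm from below at the initial point; the continuity of $\V$ along the tested motion is a part of the criterion. Even for Lipschitz continuous $\V$, the asymptotic gradient cannot be replaced with the Fr\'echet, limiting, Michel--Penot, or Clarke construction.

For the second question, let $\V$ be locally Lipschitz continuous and satisfy DPP, and let the control set be compact or the running cost coercive. We attach to the system an explicit set $\Sigma$ of covectors. The relation with Clarke's gradient is sufficient if the co-state arc avoids the convex hull of $\Sigma$ (Theorem~\ref{clarke}). Conversely, if the data depend on the control alone, every point of this hull is the co-state of a nonoptimal control that satisfies all conditions of \cite{kh} for a suitable $\V$ (Theorem~\ref{converse}). The set $\Sigma$ is empty if the maximized Hamiltonian is differentiable or strictly convex in the co-state. For such systems, necessary conditions of the type found in \cite{vinter,cf18} are therefore sufficient, with no convexity in the state and no semiconcavity of $\V$.

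Section~\ref{defs} contains the definitions. The criterion is proved in Section~\ref{crit} and applied to asymptotic constraints and agreeable controls in Section~\ref{various}. Section~\ref{limiting} treats the limiting relations. We end with examples.

\section{The Problem and Basic Definitions}\label{defs}

{\bf The control problem.}
We deal with the problem
\begin{gather*}
\textrm{Minimize } \int_0^{+\infty} f_0(t,x,u)\,dt\\
\textrm{subject to } \dot x=f(t,x,u),\quad u\in P,\quad x\in\R^m,\quad x(0)=b_*.
\end{gather*}
Here, $P$ is a complete separable metric space. The set $\UU$ of admissible controls consists of the measurable, locally bounded maps $u:\R_{\geq0}\to P$.

Throughout the paper, $f$ and $f_0$ are continuous, and differentiable in $x$. On each bounded set of triples $(t,x,u)$, they are bounded and uniformly Lipschitz continuous in $x$. Also, $\|f\|/(1+\|x\|)$ is bounded when $(t,u)$ ranges over a bounded set.

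Write $x_{b,t,u}$ for the motion generated by $u\in\UU$ with $x(t)=b$, and set
$$J(t,b;u,T):=\int_t^T f_0(s,x_{b,t,u}(s),u(s))\,ds.$$
The tested control is always $u^*\in\UU$; set $x^*:=x_{b_*,0,u^*}$ and $J^*(T):=J(0,b_*;u^*,T)$.

{\bf On value functions and optimality.}
A function $\V:\R_{\geq0}\times\R^m\to[-\infty,+\infty]$ satisfies {\it DPP} iff
$$\V(t,b)=\inf_{u\in\UU}\big[J(t,b;u,T)+\V(T,x_{b,t,u}(T))\big]\qquad\forall b\in\R^m,\ T>t\geq0.$$
Until Section~\ref{limiting}, we need only the inequality
\begin{equation}\label{dpi}
\V(t,b)\leq J(t,b;u,T)+\V(T,x_{b,t,u}(T))\qquad\forall b\in\R^m,\ T>t\geq0,\ u\in\UU.
\end{equation}
Under \eqref{dpi}, the function
$$\phi(t):=J^*(t)+\V(t,x^*(t))$$
is nondecreasing.

\begin{definition}[\cite{kh}]
Let $\V(0,b_*)$ be finite. The control $u^*$ is {\it optimal in view of} $\V$ iff $\phi$ is constant.
\end{definition}

{\bf On generalized gradients.}
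Let $g:\R^r\to[-\infty,+\infty]$. It is {\it calm from below} at $z$ with constant $L\geq0$ iff $g(z)$ is finite and $g(z')\geq g(z)-L\|z'-z\|$ for all $z'$ near $z$.

For $e\in E\subset\R^d$, the contingent cone $T_E(e)$ consists of all limits of $(e_n-e)/\eps_n$ with $e_n\in E$, $\eps_n\downarrow0$. For a cone $K$, set $K^\infty:=\{w:K+w\subset K\}$. This cone is stable under addition, and so it is convex.

\begin{definition}
Let $g(z)$ be finite, and let $K$ be the contingent cone to the epigraph of $g$ at $(z,g(z))$. The {\it asymptotic gradient} of $g$ at $z$ is
$$\partial^a g(z):=\{\zeta\in\R^r:\ \zeta v\leq a\ \ \forall (v,a)\in K^\infty\}.$$
\end{definition}

This is a known construction. We borrow the idea and the name from Frankowska \cite{fr84}; on convex subcones of the contingent cone, see \cite{ward}.

Now let $g$ be Lipschitz continuous near $z$. The Fr\'echet superdifferential $\hat\partial^+g(z)$ consists of all $\zeta$ with $g(z+v)\leq g(z)+\zeta v+o(\|v\|)$. The limiting superdifferential $\partial^+g(z)$ consists of the limits of $\zeta_n\in\hat\partial^+g(z_n)$ as $z_n\to z$. Clarke's gradient $\partial^cg(z)$ is the convex hull of the limits of $\nabla g(z_n)$ as $z_n\to z$; it contains $\partial^+g(z)$. The Michel--Penot gradient $\partial^{mp}g(z)\subset\partial^cg(z)$ is the closed convex set with the support function
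$$v\mapsto\sup_w\limsup_{\eps\downarrow0}\frac{g(z+\eps w+\eps v)-g(z+\eps w)}{\eps}.$$
In this case, $K$ is the epigraph of $dg(v):=\liminf_{\eps\downarrow0}(g(z+\eps v)-g(z))/\eps$. Hence $K^\infty$ is the epigraph of the finite sublinear function $v\mapsto\sup_w[dg(w+v)-dg(w)]$. Taking $w=-v$ for the first inclusion below, and using $\liminf A-\liminf B\leq\limsup(A-B)$ for the second, we get
\begin{equation}\label{incl}
\hat\partial^+g(z)\subset\partial^ag(z)\subset\partial^{mp}g(z)\subset\partial^cg(z),\qquad\partial^ag(z)\neq\varnothing.
\end{equation}
The subscript $x$ marks generalized gradients of $\V(t,\cdot)$.

\section{An Optimality Criterion in Terms of Value Functions}\label{crit}

{\bf The Maximum Principle and sensitivity relations.}
Only the normal form of the PMP will appear, so we set $H(t,x,u,\psi):=\psi f(t,x,u)-f_0(t,x,u)$. For a locally absolutely continuous $\psi:\R_{\geq0}\to\R^m$ and a function $\eta:\R_{>0}\to\R$, consider the relations
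\begin{align}
-\dot\psi(t)&=\frac{\partial H}{\partial x}(t,x^*(t),u^*(t),\psi(t))&&\textrm{a.e.},\label{adj}\\
\sup_{v\in P}H(t,x^*(t),v,\psi(t))&=H(t,x^*(t),u^*(t),\psi(t))&&\textrm{a.e.},\label{max}\\
-\psi(t)&\in\partial^a_x\V(t,x^*(t))&&\forall t\geq0,\label{s1}\\
(\eta(t),-\psi(t))&\in\partial^a\V(t,x^*(t))&&\forall t>0,\label{s2}\\
\eta(t)&=H(t,x^*(t),u^*(t),\psi(t))&&\textrm{a.e.}\label{s3}
\end{align}

\begin{definition}
Call $u^*$ a {\it $\V$-extremal} iff the map $t\mapsto\V(t,x^*(t))$ is finite and continuous on $\R_{\geq0}$ and \eqref{adj}--\eqref{s3} hold for some $\psi$ and $\eta$.
\end{definition}

\begin{theorem}\label{main}
Let $\V:\R_{\geq0}\times\R^m\to[-\infty,+\infty]$ satisfy \eqref{dpi}.
\begin{enumerate}
\item Every $\V$-extremal is optimal in view of $\V$.
\item Let $\V(0,\cdot)$ be calm from below at $b_*$ with constant $L$. Then, every control that is optimal in view of $\V$ is a $\V$-extremal, and one can take $\|\psi(0)\|\leq L$.
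\end{enumerate}
\end{theorem}

{\bf Sufficiency.}
We use the following property of arbitrary sets. Its proof is a density-point argument in the manner of the classical theory of contingents \cite[Ch.~IX]{saks}. For related chain rules, see \cite{mp,km}.

\begin{lemma}\label{curve}
Let $E\subset\R^d$, and let $\gamma:\R_{>0}\to E$ be locally Lipschitz continuous. Then, $\pm\dot\gamma(s)\in T_E(\gamma(s))^\infty$ for a.a.\ $s$.
\end{lemma}

\begin{proof}
For $w\in\mathbb{Q}^d$ and rational $\rho>0$, let $B(w,\rho)$ be the open ball, and set
$$A_{w,\rho}:=\big\{s>0:\ E\cap\big(\gamma(s)+\eps B(w,\rho)\big)=\varnothing\ \ \forall\eps\in\,]0,\rho[\big\}.$$
These sets are closed in $\R_{>0}$, and there are countably many of them. So, almost every $s$ is a point of differentiability of $\gamma$ and a density point of each $A_{w,\rho}$ that contains it. Fix such an $s$, a number $c$, and a vector $k=\lim(e_n-\gamma(s))/\eps_n$ with $e_n\in E$, $\eps_n\downarrow0$.

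Suppose that $k-c\dot\gamma(s)\notin T_E(\gamma(s))$. Then, $k-c\dot\gamma(s)\in B(w,\rho)$ and $s\in A_{w,\rho}$ for some $w,\rho$. By density, there are $s_n\in A_{w,\rho}$ with $s_n=s+c\eps_n+o(\eps_n)$. Now, $(e_n-\gamma(s_n))/\eps_n\to k-c\dot\gamma(s)$. Thus, $e_n\in\gamma(s_n)+\eps_nB(w,\rho)$ for large $n$, contrary to $s_n\in A_{w,\rho}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(1)]
The function $\phi$ is continuous and nondecreasing, but it may have a singular part. To handle this, we change the parameter. The map $t\mapsto t+\phi(t)-\phi(0)$ is a homeomorphism of $\R_{\geq0}$, and its inverse $\theta$ is $1$-Lipschitz. The curve
$$\gamma(s):=\big(\theta(s),\ x^*(\theta(s)),\ \phi(0)+s-\theta(s)-J^*(\theta(s))\big)$$
is locally Lipschitz continuous and lies in the graph of $\V$. Lemma~\ref{curve}, applied to the epigraph of $\V$, shows that, for a.a.\ $s$,
\begin{equation}\label{orth}
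(\zeta,-1)\,\dot\gamma(s)=0\qquad\forall\zeta\in\partial^a\V\big(\theta(s),x^*(\theta(s))\big).
\end{equation}

By \eqref{s2}, the set in \eqref{orth} is nonempty for every $s>0$. If $\dot\theta(s)=0$, then $\dot\gamma(s)=(0,0,1)$, and \eqref{orth} fails. Hence, $\dot\theta>0$ a.e. The integral of $\dot\theta$ over $\theta^{-1}(N)$ equals the measure of $N$ for every Borel set $N\subset\R_{\geq0}$, so the preimages of null sets are null.

Therefore, for a.a.\ $s$, the equalities $\dot x^*=f$, $\dot J^*=f_0$, and \eqref{s3} hold at $t=\theta(s)$. With $\zeta=(\eta(t),-\psi(t))$, relation \eqref{orth} becomes
$$0=\dot\theta(s)\,(\eta-\psi f+f_0)-1+\dot\theta(s)=\dot\theta(s)-1.$$
Thus, $\theta(s)\equiv s$, and $\phi$ is constant.
\end{proof}

{\bf Necessity.}
Let $u^*$ be optimal in view of $\V$. For $y=(x,a)\in\R^{m+1}$, set $F(t,y,u):=(f(t,x,u),-f_0(t,x,u))$. Let $E$ and $E_t$ be the epigraphs of $\V$ and $\V(t,\cdot)$. By \eqref{dpi}, every solution of $\dot y=F(t,y,u(t))$ with $u\in\UU$ satisfies
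\begin{equation}\label{back}
y(t)\in E_t\ \Longrightarrow\ y(s)\in E_s\quad\forall s\in[0,t].
\end{equation}
By optimality, $y^*(t):=(x^*(t),\V(t,x^*(t)))$ is a solution for $u^*$. Let $M_t$ be its Lipschitz constant on $[0,t+1]$, and let $D$ be the set of $t>0$ at which it is differentiable. Set
$$K_t:=T_{E_t}(y^*(t)),\qquad N_t:=T_E(t,y^*(t)).$$
Clearly, $\{0\}\times K_t\subset N_t$. Let the matrix $\Phi$ solve $\dot\Phi=\frac{\partial F}{\partial y}(t,y^*(t),u^*(t))\Phi$, $\Phi(0)=\mathrm{Id}$.

\begin{lemma}\label{transport}
Let $t>0$.
\begin{enumerate}
\item For each $(\tau,k)\in N_t$, there exists $e\in\R^{m+1}$ such that $\|e\|\leq M_t$, $e=\dot y^*(t)$ if $t\in D$, and
$$\Phi(s)\Phi(t)^{-1}(k-\tau e)\in K_s\qquad\forall s\in[0,t[.$$
\item For each $v\in P$, we have $-(1,F(t,y^*(t),v))\in N_t^\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\tau,k)\in N_t$. Take $\eps_n\downarrow0$ and $(t_n,\bar y_n)=(t,y^*(t))+\eps_n(\tau,k)+o(\eps_n)\in E$.

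(1) Passing to a subsequence, we have $y^*(t_n)-y^*(t)=\eps_n\tau e+o(\eps_n)$ with $e$ as required. Let $y_n$ be the solution for $u^*$ with $y_n(t_n)=\bar y_n$. By Gronwall's inequality, $y_n-y^*$ and its derivative are $O(\eps_n)$ on $[0,t+1]$. Hence,
$$y_n(t)-y^*(t)=\bar y_n-y^*(t_n)+O(\eps_n^2)=\eps_n(k-\tau e)+o(\eps_n).$$
The function $(y_n-y^*)/\eps_n$ satisfies the variational equation up to a remainder. This remainder is uniformly bounded and, since $F$ is differentiable in $y$, tends to zero pointwise. By dominated convergence, $(y_n(s)-y^*(s))/\eps_n\to\Phi(s)\Phi(t)^{-1}(k-\tau e)$. For $s<t$ and large $n$, we have $y_n(s)\in E_s$ by \eqref{back}.

(2) Move backward from $(t_n,\bar y_n)$ for the time $\eps_n$ with the constant control $v$. By \eqref{back}, we arrive at a point $(t_n,\bar y_n)-\eps_n(1,F(t,y^*(t),v))+o(\eps_n)$ of $E$. So, $(\tau,k)-(1,F(t,y^*(t),v))\in N_t$.
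\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(2)]
For a covector $p\in\R^m$, set $\pi_p(t):=(p,1)\Phi(t)^{-1}$. Then, $\pi_p=(\psi,1)$, where $\psi$ solves \eqref{adj} with $\psi(0)=p$; also, $\pi_pF=H$. Let $Q$ be the set of all pairs $(p,\eta)$ with $\eta:\R_{>0}\to\R$ such that
$$\|p\|\leq L,\qquad|\eta(t)|\leq M_t\max_{\|q\|\leq L}\|\pi_q(t)\|\ \ \forall t>0,\qquad\eta(t)=\pi_p(t)\dot y^*(t)\ \ \forall t\in D.$$
This set is convex, and it is compact in the product topology. Its elements satisfy \eqref{s3}.

Consider all functions on $Q$ of the form
$$\alpha(p,\eta)=\sum_{i=0}^n\pi_p(t_i)w'_i+\sum_{i=1}^n\big(\pi_p(t_i)w_i-\eta(t_i)\tau_i\big),$$
where $0=t_0<\dots<t_n$, $w'_i\in K_{t_i}^\infty$, and $(\tau_i,w_i)\in N_{t_i}^\infty$. They are continuous and affine, and they form a convex cone $\mathcal A$.

We claim that $\max_Q\alpha\geq0$ for each $\alpha\in\mathcal A$. Starting with $c_n:=0$, we construct vectors $c_n,\dots,c_0$ with $\Phi(t_i)c_i\in K_{t_i}$. Let $c_i$ be given, $i\geq1$. Then, $\Phi(t_i)c_i+w'_i\in K_{t_i}$, and therefore
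$$(\tau_i,\ \Phi(t_i)c_i+w'_i+w_i)\in N_{t_i}.$$
Lemma~\ref{transport}(1) provides a vector $e_i$ such that we can take
$$c_{i-1}:=c_i+\Phi(t_i)^{-1}(w'_i+w_i-\tau_ie_i).$$
At the end, $(\xi,a):=c_0+w'_0\in K_0$. By calmness, $a+L\|\xi\|\geq0$, so $p\xi+a\geq0$ for some $p$ with $\|p\|\leq L$. Set $\eta(t_i):=\pi_p(t_i)e_i$. At the other points, set $\eta:=\pi_p\dot y^*$ on $D$ and $\eta:=0$ off $D$. Then, $(p,\eta)\in Q$ and $\alpha(p,\eta)=p\xi+a\geq0$, as claimed.

It follows that all $\alpha\in\mathcal A$ are nonnegative at one point of $Q$. Otherwise, by compactness, there are $\alpha_1,\dots,\alpha_l\in\mathcal A$ such that the convex compact set $(\alpha_1,\dots,\alpha_l)(Q)$ misses $\R_{\geq0}^l$. By separation, some nonnegative combination of the $\alpha_j$ is negative on $Q$, which contradicts the claim.

At this point $(p,\eta)$, we have $\pi_p(t)w\geq0$ for all $t\geq0$, $w\in K_t^\infty$, and $\pi_p(t)w\geq\eta(t)\tau$ for all $t>0$, $(\tau,w)\in N_t^\infty$. These are \eqref{s1} and \eqref{s2}. By Lemma~\ref{transport}(2), $\eta(t)\geq H(t,x^*(t),v,\psi(t))$ for all $t>0$ and $v\in P$. Together with \eqref{s3}, this gives \eqref{max}.
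\end{proof}

Under the hypotheses of \cite{kh}, the criterion takes the following form.

\begin{corollary}\label{lip}
Let $\V$ be locally Lipschitz continuous and satisfy \eqref{dpi}. Then, $u^*$ is optimal in view of $\V$ iff some co-state arc satisfies \eqref{adj}, \eqref{max}, and
\begin{equation}\label{sa}
\big(H(t,x^*(t),u^*(t),\psi(t)),-\psi(t)\big)\in\partial^a\V(t,x^*(t))\quad\textrm{a.e.}
\end{equation}
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{main}(2). The proof of Theorem~\ref{main}(1) used only \eqref{sa}, the continuity and monotonicity of $\phi$, and the nonemptiness of $\partial^a\V(t,x^*(t))$ for all $t>0$. The last property holds by \eqref{incl}.
\end{proof}

\section{On Asymptotic Constraints and Agreeable Controls}\label{various}

{\bf Asymptotic constraints.}
Let $u\diamond_Tu_1$ be the control equal to $u$ before $T$ and to $u_1$ from $T$ on. As in \cite[Section~4]{kh}, let sets $\Omega(b,t)\subset\UU$ satisfy
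\begin{equation}\label{omega}
\Omega(b,t)=\{u\diamond_Tu_1:\ u\in\UU,\ u_1\in\Omega(x_{b,t,u}(T),T)\}\qquad\forall T>t,
\end{equation}
and set, with $\inf\varnothing=+\infty$,
$$V^\diamond(t,b):=\inf_{u\in\Omega(b,t)}\liminf_{T\to\infty}J(t,b;u,T).$$
It is shown there that this setting covers the unconstrained problem, target sets at infinity, and classical and almost strong optimality.

\begin{corollary}
Let $V^\diamond(0,\cdot)$ be calm from below at $b_*$. A control $u^*\in\Omega(b_*,0)$ satisfies $\liminf_{T\to\infty}J^*(T)=V^\diamond(0,b_*)$ iff it is a $V^\diamond$-extremal and
$$\limsup_{T\to\infty}V^\diamond(T,x^*(T))=0.$$
\end{corollary}

\begin{proof}
The inclusion ``$\supset$'' in \eqref{omega} gives \eqref{dpi}. The opposite one gives $\phi(t)\leq\liminf_{T\to\infty}J^*(T)$ for all $t$. Hence, a minimizer is optimal in view of $V^\diamond$. For every control that is optimal in view of $V^\diamond$,
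$$\liminf_{T\to\infty}J^*(T)=V^\diamond(0,b_*)-\limsup_{T\to\infty}V^\diamond(T,x^*(T)).$$
It remains to apply Theorem~\ref{main}.
\end{proof}

{\bf Agreeable controls.}
For $t\leq T$, let $V^T(t,b):=\inf_{u\in\UU}J(t,b;u,T)$. Assume that each $V^T(0,b_*)$ is finite, and set
$$W^T:=V^T-V^T(0,b_*),\qquad\phi^T(t):=J^*(t)+W^T(t,x^*(t)).$$
The function $\phi^T$ is nondecreasing, and $\phi^T(0)=0$. The control $u^*$ is {\it agreeable} iff $\lim_{T\to\infty}\phi^T(t)=0$ for all $t$, and {\it weakly agreeable} iff the same holds for the lower limit; see \cite[Section~5]{kh}. In the next statement, $V^T$ need not converge or stay bounded as $T\to\infty$.

\begin{corollary}
Let $\liminf_{T\to\infty}W^T(0,\cdot)$ be calm from below at $b_*$. Then,
\begin{enumerate}
\item $u^*$ is agreeable iff it is a $\V$-extremal for $\V=\limsup_{T\to\infty}W^T$;
\item $u^*$ is weakly agreeable iff it is a $\V$-extremal for $\V=\limsup_{n\to\infty}W^{\tau_n}$ with some $\tau_n\to\infty$.
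\end{enumerate}
\end{corollary}

\begin{proof}
Inequality \eqref{dpi} passes to upper limits. Each of these $\V$ vanishes at $(0,b_*)$, and $\V(0,\cdot)$ is calm from below at $b_*$. Optimality in view of $\V$ means that $\phi^T\to0$, respectively $\phi^{\tau_n}\to0$, pointwise. The latter implies weak agreeability. Conversely, for a weakly agreeable control, choose $\tau_n>n$ with $\phi^{\tau_n}(n)<1/n$, as in \cite[Lemma~5.3]{kh}; then, $\phi^{\tau_n}\to0$ by monotonicity. Now, apply Theorem~\ref{main}.
\end{proof}

\section{On Conditions of Sufficiency of the Limiting Relations}\label{limiting}

In this section, $\V$ is locally Lipschitz continuous and satisfies DPP. We study the relation
\begin{equation}\label{sc}
\big(H(t,x^*(t),u^*(t),\psi(t)),-\psi(t)\big)\in\partial^c\V(t,x^*(t))\quad\textrm{a.e.}
\end{equation}
and the stronger pair of relations used in \cite{kh}:
\begin{equation}\label{sl}
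-\psi(0)\in\partial^+_x\V(0,b_*),\quad\big(H(t,x^*(t),u^*(t),\psi(t)),-\psi(t)\big)\in\partial^+\V(t,x^*(t))\ \ \textrm{a.e.}
\end{equation}
They are obviously sufficient if $\partial^c\V$ obeys the chain rule along curves, i.e., if $\V$ is path differentiable in the sense of \cite{bp}. We look instead for a condition on the control system, with nothing more assumed about $\V$.

We impose the following condition; it is trivial for compact $P$.
\begin{itemize}
\item[(C)] For each $R>0$, there is a compact $P_R\subset P$ such that $f_0(t,x,u)\geq R(1+\|f(t,x,u)\|)$ whenever $t\leq R$, $\|x\|\leq R$, and $u\notin P_R$.
\end{itemize}
For $z=(t,x)$ and $p\in\R^m$, set
\begin{gather*}
\HH(z,p):=\max_{u\in P}H(z,u,p),\qquad\Gamma(z):=\conv\{(f,f_0)(z,u):u\in P\},\\
\Gamma_p(z):=\{(v,c)\in\Gamma(z):\ pv-c=\HH(z,p)\}.
\end{gather*}
By (C), the maximum is attained. The face $\Gamma_p(z)$ is the convex hull of the points $(f,f_0)(z,u)$ over the maximizers $u$. For $u\in P$, define
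\begin{multline*}
\Sigma(z,u):=\big\{p\in\R^m:\ \textrm{there exists } q\in\R^m\textrm{ such that}\\
\Gamma_p(z)\cap\Gamma_q(z)\neq\varnothing\ \textrm{ and }\ (f,f_0)(z,u)\in\Gamma_p(z)\setminus\Gamma_q(z)\big\}.
\end{multline*}

\begin{theorem}\label{clarke}
Assume {\rm(C)}. Let $\V$ be locally Lipschitz continuous and satisfy DPP. Let a function $\psi:\R_{\geq0}\to\R^m$ satisfy \eqref{sc} and
\begin{equation}\label{avoid}
\psi(t)\notin\conv\Sigma(t,x^*(t),u^*(t))\quad\textrm{a.e.}
\end{equation}
Then, $u^*$ is optimal in view of $\V$.
\end{theorem}

If the data depend on $u$ alone, we drop $z$ from the notation. For these systems, no covector can be removed from the set excluded in \eqref{avoid}.

\begin{theorem}\label{converse}
Assume {\rm(C)}, and let $f$ and $f_0$ depend on $u$ alone. Let $\bar u\in P$ and $\bar\psi\in\conv\Sigma(\bar u)$. Then, there exists a Lipschitz continuous $\V$ satisfying DPP such that $u^*\equiv\bar u$ and $\psi\equiv\bar\psi$ satisfy \eqref{adj}, \eqref{max}, and \eqref{sl}, but $u^*$ is not optimal in view of~$\V$.
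\end{theorem}

\begin{corollary}\label{faces}
Assume {\rm(C)}, and consider the following properties:
\begin{enumerate}
\item for each $z$, any two faces $\Gamma_p(z)$ and $\Gamma_q(z)$ coincide or are disjoint;
\item for each locally Lipschitz continuous $\V$ satisfying DPP, a control is optimal in view of $\V$ iff some co-state arc satisfies \eqref{adj}, \eqref{max}, \eqref{sc};
\item for each such $\V$, relations \eqref{adj}, \eqref{max}, \eqref{sl} imply optimality in view of $\V$.
\end{enumerate}
Then, $(1)\Rightarrow(2)\Rightarrow(3)$. If $f$ and $f_0$ depend on $u$ alone, all three are equivalent. Property $(1)$ holds if each function $\HH(z,\cdot)$ is differentiable or strictly convex.
\end{corollary}

For instance, under (C), property (1) holds if $P$ is a convex subset of a Euclidean space, $f$ is affine in $u$, and $f_0$ is strictly convex in $u$, because then all faces are singletons.

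The proof of Theorem~\ref{clarke} rests on the next lemma. It is an infinitesimal version of the known principle that limits of gradients of a value function generate optimal motions; see \cite[Ch.~7]{cs}. Our proof does not require optimal motions to exist.

\begin{lemma}\label{direction}
Assume {\rm(C)}. Let $\V$ be locally Lipschitz continuous and satisfy DPP. Let $z=(t,x)$, $t>0$, and let $(\eta,-p)$ be the limit of $\nabla\V(z_n)$ for some $z_n\to z$. Then, there exist $(v,c)\in\Gamma_p(z)$ and $h_k\downarrow0$ such that
\begin{equation}\label{calib}
\V(z+h_k(1,v))\leq\V(z)-h_kc+o(h_k).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar u$ maximize $H(z,\cdot,p)$. Fix a closed ball $B\subset\R_{>0}\times\R^m$ centered at $z$ and a Lipschitz constant $R\geq1$ of $\V$ on $B$. By (C), there is a compact $P'\ni\bar u$ such that $f_0\geq4R(1+\|f\|)$ on $B\times(P\setminus P')$. On this set,
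\begin{equation}\label{coer}
f_0-R(1+\|f\|)\geq\tfrac12(1+\|f\|+|f_0|).
\end{equation}
For small $h>0$, choose a point of differentiability $z'=(t',x')$ of $\V$ with $\|z'-z\|\leq h^2$ and $\|\nabla_x\V(z')+p\|\leq h$. Below, the constant $C$ and the estimates $O(\cdot)$, $o(\cdot)$ do not depend on $z'$, on the controls, or on the integer $n$.

{\it Step 1: in DPP at $z'$ on $[t',t'+h]$, controls with values in $P'$ suffice.}
Let $u$, with its motion $x(\cdot)$, attain the infimum up to $\eps\in\,]0,h[$. The function $s\mapsto J(t',x';u,s)+\V(s,x(s))$ is nondecreasing and grows by at most $\eps$ on $[t',t'+h]$. While $(s,x(s))\in B$, its derivative is at least $f_0-R(1+\|f\|)$ a.e. By \eqref{coer}, up to the first exit from $B$,
$$\int_{\{s:\,u(s)\notin P'\}}(1+\|f\|+|f_0|)\,ds\leq2\eps.$$
So, $x(s)-x'=O(h)$, and there is no exit if $h$ is small. Replace the values of $u$ outside $P'$ with $\bar u$. By Gronwall's inequality, the motion and the cost change by $O(\eps)$. Since $\eps$ is arbitrary, the claim follows.

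{\it Step 2: nearly optimal controls nearly maximize $H(z,\cdot,p)$.}
Take two $P'$-valued controls on $[t',t'+h]$ that differ only on an interval of length $h/n$. If their motions end at the same point and one of them starts at $x'$, then they differ by at most $Ch/n$. Choose $n$ so large that
\begin{equation}\label{sub}
\V(t',x'+\Delta)\geq\V(z')-p\Delta-2h\|\Delta\|\qquad\textrm{if }\|\Delta\|\leq Ch/n.
\end{equation}
Next, choose a $P'$-valued control $u$, with its motion $x(\cdot)$ from $z'$ and its cost $j$ on $[t',t'+h]$, such that
\begin{equation}\label{near}
j+\V(t'+h,x(t'+h))\leq\V(z')+h^2/n.
\end{equation}

Set $\rho(s):=H(z,\bar u,p)-H(z,u(s),p)\geq0$. Split $[t',t'+h]$ into $n$ equal intervals, and let $I$ be one with the largest integral of $\rho$. Replace $u$ with $\bar u$ on $I$. Consider the motion of the new control that ends at $x(t'+h)$; let $x'+\Delta$ be its initial point and $\tilde\jmath$ its cost. We have $\|\Delta\|\leq Ch/n$. Using the uniform continuity of $(f,f_0)$ on $B\times P'$ for $s\in I$, and the Lipschitz continuity in $x$ for $s\notin I$, we obtain
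$$(-\Delta,\ \tilde\jmath-j)=\int_I\big[(f,f_0)(z,\bar u)-(f,f_0)(z,u(s))\big]\,ds+o(h)/n.$$
By \eqref{dpi} and \eqref{near}, $\V(t',x'+\Delta)\leq\V(z')+\tilde\jmath-j+h^2/n$. Together with \eqref{sub}, this gives
$$\int_I\rho\,ds=-p\Delta-(\tilde\jmath-j)+o(h)/n\leq o(h)/n.$$
By the choice of $I$, we conclude that $\int_{t'}^{t'+h}\rho\,ds=o(h)$.

{\it Step 3.}
Let $(v_h,c_h)$ be the mean value of $(f,f_0)(z,u(s))$ over $[t',t'+h]$. It lies in the compact set $\conv(f,f_0)(z,P')\subset\Gamma(z)$. By Step~2, $pv_h-c_h\to\HH(z,p)$. Also, $x(t'+h)=x+hv_h+o(h)$ and $j=hc_h+o(h)$. Thus, \eqref{near} yields $\V(z+h(1,v_h))\leq\V(z)-hc_h+o(h)$. It remains to take a limit point $(v,c)$ of $(v_h,c_h)$ as $h\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clarke}]
Apply \eqref{dpi} with constant controls at the points of differentiability of $\V$, and pass to limits and convex combinations. We get
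\begin{equation}\label{hj}
\eta\geq\HH(z,q)\qquad\forall z\in\R_{>0}\times\R^m,\ (\eta,-q)\in\partial^c\V(z).
\end{equation}

Fix $t>0$, and set $z:=(t,x^*(t))$ and $(v^*,c^*):=(f,f_0)(z,u^*(t))$. For a.a.\ $t$, relations \eqref{sc} and \eqref{avoid} hold at $t$, we have $\dot x^*(t)=v^*$ and $\dot J^*(t)=c^*$, and $a:=\frac{d}{dt}\V(t,x^*(t))$ exists. Since $\phi$ is nondecreasing and locally Lipschitz continuous, it suffices to prove $a+c^*\leq0$ at such $t$. Note that
\begin{equation}\label{along}
\V(z+h(1,v^*))=\V(z)+ha+o(h).
\end{equation}

By \eqref{sc}, $(\psi(t)v^*-c^*,-\psi(t))$ is a convex combination, with positive weights, of limits of gradients $(\eta_i,-p_i)$. By \eqref{hj},
$$\eta_i\geq\HH(z,p_i)\geq p_iv^*-c^*.$$
The weighted sums of the two outer terms coincide. Hence, all these inequalities are equalities, and $(v^*,c^*)\in\Gamma_{p_i}(z)$ for every $i$. By \eqref{avoid}, one of the $p_i$, say $p$, lies outside $\Sigma(z,u^*(t))$. Take $(v,c)\in\Gamma_p(z)$ and $h_k$ from Lemma~\ref{direction}.

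Fix $\delta\in\,]0,1[$. By Lebourg's mean value theorem \cite[Theorem~2.3.7]{clarke},
$$\V(z+h_k(1,v))-\V(z+\delta h_k(1,v^*))=h_k\,\zeta_k\big((1,v)-\delta(1,v^*)\big),$$
where $\zeta_k\in\partial^c\V(z_k)$ and $z_k\to z$. The map $\partial^c\V$ is locally bounded and has a closed graph. So, $\zeta_k$ has a limit point $(\eta^\delta,-q^\delta)\in\partial^c\V(z)$. By \eqref{hj}, \eqref{calib}, and \eqref{along},
$$0\leq\eta^\delta-q^\delta v+c\leq\delta\,(\eta^\delta-q^\delta v^*-a).$$
Let $(\eta,-q)\in\partial^c\V(z)$ be a limit point of $(\eta^\delta,-q^\delta)$ as $\delta\downarrow0$. Then,
$$\eta=qv-c,\qquad a\leq\eta-qv^*.$$
The equality and \eqref{hj} show that $\eta=\HH(z,q)$ and $(v,c)\in\Gamma_q(z)$. Thus, $\Gamma_q(z)$ meets $\Gamma_p(z)$. Since $p\notin\Sigma(z,u^*(t))$, we have $(v^*,c^*)\in\Gamma_q(z)$, i.e., $\eta-qv^*=-c^*$. So, $a+c^*\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
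We construct $\V$ as a minimum of plane waves. Their common profile is the standard example of a nonconstant Lipschitz function that is locally constant on a dense open set.

We may assume that $b_*=0$. Set $(v^*,c^*):=(f,f_0)(\bar u)$, so that $x^*(t)=tv^*$. Write $\bar\psi$ as a finite convex combination $\sum\lambda_ip_i$ of points $p_i\in\Sigma(\bar u)$. Choose $q_i$ and $(v_i,c_i)\in\Gamma_{p_i}\cap\Gamma_{q_i}$ such that $(v^*,c^*)\in\Gamma_{p_i}\setminus\Gamma_{q_i}$. The point $\bar u$ maximizes $H$ for each $p_i$, and hence for $\bar\psi$. So, \eqref{max} holds; \eqref{adj} is trivial.

Define linear functions $\ell_p$, $n_i$ and numbers $\delta_i$ by
$$\ell_p(t,x):=\HH(p)t-px,\qquad\delta_i:=\ell_{q_i}(1,v^*)+c^*>0,\qquad n_i:=(\ell_{q_i}-\ell_{p_i})/\delta_i.$$
Then, $\ell_{p_i}(1,v^*)=-c^*$ and $n_i(1,v^*)=1$. Take an open set $G\subset\R$ of measure less than $1$ that contains $\mathbb{Q}$. Set
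$$g(s):=\min_i\delta_i\cdot\int_0^s1_{\R\setminus G}(r)\,dr,\qquad V_i:=\ell_{p_i}+g\circ n_i,\qquad\V:=\min_iV_i.$$

Let us check DPP. Let a motion lead from $z$ to $z'$ at the cost $j$. For every $p$,
$$j+\ell_p(z'-z)=\int\big(\HH(p)-pf(u(s))+f_0(u(s))\big)\,ds\geq0.$$
Since $0\leq g'\leq\delta_i$, the difference $V_i(z')-V_i(z)$ is a convex combination of $\ell_{p_i}(z'-z)$ and $\ell_{q_i}(z'-z)$. Hence, $j+V_i(z')-V_i(z)\geq0$. On every time interval, $(v_i,c_i)$ is the mean value of $(f,f_0)$ for some piecewise constant control, and this control gives equality. Thus, each $V_i$ satisfies DPP. So does $\V$, because the infimum over controls commutes with the minimum over $i$.

For all $i$, we have $V_i(t,x^*(t))=-c^*t+g(t)$. Hence, $\phi=g$. Since $g(1)>0=g(0)$, the control $u^*$ is not optimal in view of $\V$.

Let $t\in G$, $t\geq0$. Near $(t,x^*(t))$, the function $\V$ differs from $\min_i\ell_{p_i}$ by a constant. Moreover, $\min_i\ell_{p_i}\leq\sum\lambda_i\ell_{p_i}$, with equality at this point. Therefore,
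$$-\bar\psi\in\hat\partial^+_x\V(t,x^*(t)),\qquad(\bar\psi v^*-c^*,-\bar\psi)\in\hat\partial^+\V(t,x^*(t)).$$
The set $G$ is dense and contains $0$, so \eqref{sl} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{faces}]
Under (1), all sets $\Sigma(z,u)$ are empty. So, (2) follows from Theorem~\ref{clarke}, Corollary~\ref{lip}, and \eqref{incl}. Since $\partial^+\V\subset\partial^c\V$, (2) implies (3).

Let the data depend on $u$ alone, and let (1) fail. Then, $\Gamma_p\cap\Gamma_q\neq\varnothing$ and $\Gamma_p\not\subset\Gamma_q$ for some $p,q$. Hence, $(f,f_0)(\bar u)\in\Gamma_p\setminus\Gamma_q$ for some $\bar u$, i.e., $p\in\Sigma(\bar u)$. By Theorem~\ref{converse}, (3) fails.

Finally, if $(v,c)\in\Gamma_p(z)$, then $v$ is a subgradient of the convex function $\HH(z,\cdot)$ at $p$, and $c=pv-\HH(z,p)$. So, the faces are singletons if $\HH(z,\cdot)$ is differentiable, and the faces of distinct covectors are disjoint if it is strictly convex.
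\end{proof}

\section{Examples}

In all examples, $b_*=0$, $u^*\equiv0$, and $x^*\equiv0$. We begin with the set $\Sigma$.

\begin{example}\label{exsuf}
Let $\dot x=u\in[-1,1]$ and $f_0=|u|$. Then, $\HH(p)=\max\{|p|-1,0\}$ and $\Sigma(0)=\{-1,1\}$. For $\bar\psi=0$, $p_i=\pm1$, and $q_i=\pm2$, the proof of Theorem~\ref{converse} gives
$$\V(t,x)=-|x|+g(t-|x|).$$
Thus, \cite[Theorem~3.2]{kh} fails in dimension one, even when $u^*(t)$ is the only maximizer of $H$. The example also shows that the convex hull in \eqref{avoid} cannot be omitted.
\end{example}

The next three examples concern the system
$$\dot x_1=u\in[-1,1],\qquad\dot x_2=0,\qquad f_0=0.$$
Its co-state arcs are constant. The quantity $t+x_1$ does not decrease along motions and is constant for $u=-1$. Hence, $\V(t,x)=S(t+x_1,x_2)$ satisfies DPP whenever $S$ is nondecreasing in its first argument.

\begin{example}\label{exnec}
Let $S(s,y)=e^s|y|$. Then, $u^*$ is optimal in view of $\V$. We have $\hat\partial^+\V=\varnothing$ on the plane $x_2=0$, and $\partial^+\V(t,0)=\{(0,0,\pm e^t)\}$. No constant $\psi$ satisfies \eqref{sl}, so \cite[Theorem~3.1]{kh} fails. On the other hand, $\partial^a\V(t,0)=\{(0,0)\}\times[-e^t,e^t]$, and \eqref{sa} holds with $\psi\equiv0$. In the same way, $S(s,y)=-e^{-s}|y|$ rules out the Fr\'echet and limiting subdifferentials.
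\end{example}

\begin{example}
In Corollary~\ref{lip}, $\partial^a$ cannot be enlarged even to $\partial^{mp}$. Take a smooth $\chi:\R\to[0,1]$ with support in $]1/2,2[$ that equals $1$ near $1$. Set
$$S(s,y):=s+\sum_{k\geq1}4^{-k}\chi(4^ky)\sin(4^ks).$$
The terms of the series have disjoint supports. So, $S$ is Lipschitz continuous and nondecreasing in $s$. Since $\phi(t)=t$, the control $u^*$ is not optimal.

Fix $z=(t,0,0)$, $t>0$. Choose $s_k$ with $\cos(4^ks_k)=-1$ and $|s_k-t|\leq\pi4^{-k}$, and set $z_k:=(s_k,0,4^{-k})$. Along a subsequence, $4^k(z_k-z)$ converges to some $w$. Fix $v\in\R^3$ and a small $\delta>0$, and set $\eps_k:=\delta4^{-k}$. Then, $z+\eps_kw/\delta=z_k+o(\eps_k)$. Also, $\nabla\V(z_k)=0$, and the second derivatives of $\V$ are $O(4^k)$ between $z_k$ and $z_k+\eps_kv$. Hence,
$$\V(z_k+\eps_kv)-\V(z_k)\geq-C\delta\eps_k\|v\|^2,$$
where $C$ is an absolute constant. Letting $\delta\downarrow0$, we see that the support function of $\partial^{mp}\V(z)$ is nonnegative. Thus, $0\in\partial^{mp}\V(t,0)$ for all $t>0$, and $\psi\equiv0$ satisfies the PMP together with the Michel--Penot version of \eqref{sa}.
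\end{example}

\begin{example}
Let $\psi\equiv0$, $\eta\equiv0$, and let $S$ depend on $s$ only. If $S$ is the Cantor function, then $\V$ is continuous and \eqref{adj}--\eqref{s3} hold a.e. If $S$ equals $0$ for $s\leq1$ and $1$ for $s>1$, then every point is a local minimizer of $\V$, and \eqref{adj}--\eqref{s3} hold everywhere. In both cases, $u^*$ is not optimal. So, in Theorem~\ref{main}(1), one can neither require the sensitivity relations only a.e.\ nor drop the continuity along $x^*$.
\end{example}

Finally, calmness cannot be omitted from Theorem~\ref{main}(2).

\begin{example}
Let $\dot x=e^{-t}u^2$, $f_0=e^{-t}u$, and $P=\R$, with the asymptotic constraint $\lim_{t\to\infty}x(t)\leq0$. By the Cauchy--Schwarz inequality, which is attained here on constant controls, $V^\diamond(t,x)=-\sqrt{-xe^{-t}}$ for $x\leq0$. For $x>0$, we have $V^\diamond(t,x)=+\infty$. The control $u^*\equiv0$ is optimal in view of $V^\diamond$. However, $u=0$ does not maximize $\psi u^2-u$ for any $\psi$, so no co-state arc satisfies \eqref{max}.
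\end{example}

\end{document}
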